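# Guaranteed Counterfactual Bounds in Polynomial Time, up to a Compatibility Tolerance, for Models of Bounded Treewidth and Cardinality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a discrete structural causal model with known equations, together with a distribution $P$ of its endogenous variables. We ask whether counterfactual bounds can be computed efficiently, and with a guarantee, when confounders overlap and c-components are arbitrarily large. We first show that the exponentially many equations expressing compatibility with $P$ are equivalent to local, subtraction-free conditions. This gives a deterministic algorithm, polynomial in the input size and in $1/\varepsilon$, whenever the model and a network representing $P$ jointly have bounded treewidth and bounded cardinalities. The interval it returns contains the exact bounds. Each endpoint is attained, within $\varepsilon$, by an explicit model that reproduces every joint probability within a factor $1\pm\varepsilon$. A version with tolerance in total variation accepts any positive, fully tabulated endogenous network. Unless P = NP, neither the tolerance nor either boundedness assumption can be dropped. Under the same boundedness assumptions, unconditional queries can also be bounded over Hellinger neighbourhoods of $P$, up to additive tolerances, in quasi-polynomial time. A single model of sufficiently high likelihood then yields finite-sample confidence bounds, even if the data are incompatible with the equations.

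## 1. Introduction

Counterfactual probabilities are rarely determined by observations. Even when the structural equations are known, many distributions of the exogenous variables explain the data equally well, and a query has to be answered by its range over all of them.

Zaffalon et al. (2023) offer two ways to compute this range. The first is an exact mapping to credal networks, which needs each c-component to have a single exogenous variable. The second restarts the EM algorithm many times. It applies to all acyclic models, but it returns an inner approximation, whose quality is assessed under a distributional assumption on the runs. For models with overlapping confounders, this leaves open whether one can efficiently compute an informative interval that is certain to contain the answer.

We show that one can, when treewidth and cardinalities are bounded and a small tolerance on compatibility is accepted. The obstacle is the feasible set. It is defined by one polynomial equation for each joint endogenous state, it can be disconnected, and it is not determined by the marginals of small groups of variables. We replace these equations by a *certificate*, made of one small credal set for each node of a tree decomposition (Theorem 1). Relative errors in a certificate merely add up along the tree, so each of its numbers can be stored with logarithmically many bits. Dynamic programming can then search over models and certificates together (Theorems 2 and 3).

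Finite samples are often incompatible with the very model that generated them. Zaffalon et al. (2023) stress this point and ask for probabilistic guarantees on the bounds. We give a second algorithm, running in quasi-polynomial time, which approximates the whole trade-off between an unconditional query and the Hellinger distance from a reference distribution (Theorem 5). It turns one good fit into confidence bounds (Corollary 1). We do not claim that such a fit can always be found efficiently.

Bounds were first obtained by linear programming (Balke and Pearl, 1994); see Bellot (2026) for a recent graphical criterion for linearity. Zhang et al. (2022) and Duarte et al. (2024) treat general discrete models by polynomial programming, without a polynomial bound on the running time. Bjøru et al. (2025) extend a divide-and-conquer method to semi-Markovian models. Boushehrian et al. (2026) prove lower bounds on the size of analytical bounds as cardinalities grow.

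The closest positive result is the approximation scheme of Mauá et al. (2012) for credal networks of bounded treewidth and cardinality. Once the credal mapping has been computed, it handles quasi-Markovian models with no tolerance. It needs the exogenous distributions to vary separately, which is what overlapping confounders prevent. We borrow its pruning of query messages. Bienstock and Muñoz (2018) approximate polynomial programs whose *constraint* graph has bounded treewidth, whereas each of our constraints can involve all the parameters.

Our certificates also have a precedent in automata theory. Equivalence of probabilistic automata can be tested through linear spans (Tzeng, 1992), and Sokolova and Woracek (2018) intersect such spans with the non-negative orthant to obtain finite witnesses of equivalence. What we add is that witnesses of this kind survive coarse rounding, and so permit optimisation over an entire equivalence class.

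Section 2 fixes the notation. Certificates are introduced in Section 3, and Section 4 presents the polynomial-time algorithms and their limits. Section 5 deals with incompatible distributions and finite samples, and Section 6 concludes. All proofs are in Appendix A, while Appendix B answers some questions on the scope of the results.

## 2. Background

### 2.1. Structural Causal Models

All variables are finite and have at least two states. The states of $X$ form the set $\Omega_X$. We abbreviate probability mass function as PMF, conditional probability table as CPT, and Bayesian network as BN. Throughout, $\|\cdot\|$ is the $\ell_1$ norm and inequalities between vectors are entrywise.

A *partially specified structural causal model* (PSCM) $M$ has exogenous variables $\mathbf U$, endogenous variables $\mathbf V$, and a structural equation (SE) $V=f_V(\mathrm{Pa}_V)$ for each $V\in\mathbf V$, given as a table. Its graph is acyclic, that is, $M$ is *semi-Markovian*. Every exogenous variable has a child. A collection $\theta=(\theta_U)_{U\in\mathbf U}$ of PMFs turns $M$ into a *fully specified* model (FSCM), with

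$$
P_\theta(\mathbf v)=\sum_{\mathbf u}\ \prod_{U\in\mathbf U}\theta_U(u)\prod_{V\in\mathbf V}[\![f_V(\mathrm{pa}_V)=v]\!].
$$

The *c-components* are the connected components left when the arcs between endogenous variables are deleted. The model is *quasi-Markovian* if each has a single exogenous variable.

Write $\mathbf V^c$ for the endogenous variables of component $c$, and $\mathbf W^c$ for these together with their endogenous parents. Given a topological order, the *endogenous BN* assigns to $V\in\mathbf V^c$, as parents, the elements of $\mathbf W^c$ that precede it (Tian, 2002).

### 2.2. M-Compatibility and Counterfactual Bounds

Given a PMF $P(\mathbf V)$, let

$$
\mathcal K:=\{\theta: P_\theta(\mathbf v)=P(\mathbf v)\text{ for all }\mathbf v\}.
$$

Following Zaffalon et al. (2023), $P$ is *M-compatible* if $\mathcal K\neq\emptyset$.

A counterfactual event $\gamma$ refers to several worlds, each with its own intervention, and prescribes the values of some variables in each. A *query* is

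$$
q(\theta):=P_\theta(\gamma\mid\mathbf e)=\frac{g(\theta)}{P_\theta(\mathbf e)},\qquad g(\theta):=P_\theta(\gamma,\mathbf e),
$$

where $\mathbf e$ is factual evidence on any set of endogenous variables and $P(\mathbf e)>0$. The query is *unconditional* if there is no evidence. Interventional probabilities and the probabilities of necessity, of sufficiency, and of both involve at most two worlds. The *exact bounds* are $a^*:=\min_{\mathcal K}q$ and $b^*:=\max_{\mathcal K}q$.

We normally take $P$ to be the marginal of a BN $B$ over $\mathbf V$ and, possibly, latent variables of its own. The triple $(M,B,q)$ is a *$(d,w,k)$-instance* if:

- every variable has at most $d$ states;
- the graph joining any two variables that appear in the same SE of $M$, or in the same CPT of $B$, has treewidth at most $w$;
- the query, evidence included, involves at most $k$ worlds.

We write $n$ for the total number of variables. The entries of $B$ are rationals of at most $\ell$ bits, so $P(\mathbf v)$ is either zero or at least $2^{-\ell n}$.

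For instance, $B$ may be an FSCM based on $M$, with its own copy of $\mathbf U$, such as the output of one EM run. If the moral graph of $M$ has treewidth $w_0$, then $w\le 2w_0+1$, whatever the size of the c-components. In this case $\mathcal K$ consists of all the FSCMs based on $M$ that are observationally equivalent to $B$.

### 2.3. Message Passing

Consider four kinds of factors: the PMFs $\theta_U$, the 0/1 tables of the SEs, the CPTs of $B$, and, for each $V\in\mathbf V$, the indicator of a chosen state $v$. Arrange them as the leaves of a rooted binary tree $T$ such that, for each node, at most $w+1$ variables appear both below the node and elsewhere. For fixed $w$ this takes polynomial time (Bodlaender, 1996; Darwiche, 2001). The number $m$ of nodes satisfies $n\le m\le6n$. The children of an inner node $t$ are denoted $t'$ and $t''$.

A leaf sends its table. An inner node multiplies the messages of its children and sums out the variables that appear in no factor outside its subtree. We run this procedure in three ways, replacing unused factors by the scalar one.

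- Without the CPTs of $B$, the messages are $\mu_t(\mathbf v)$, and the root gives $P_\theta(\mathbf v)$.
- Without the PMFs $\theta_U$ and the SEs, the messages are $\nu_t(\mathbf v)$, and the root gives $P(\mathbf v)$.
- In the first version, replace each endogenous variable by its $k$ copies, apply the interventions, and let the indicators express $(\gamma,\mathbf e)$. The messages are $g_t$, with at most $d^{k(w+1)}$ entries, and the root gives $g(\theta)$.

Put $D:=2d^{w+1}$, let $L_t$ count the leaves below $t$, and stack the first two messages:

$$
x_t(\mathbf v):=D^{-L_t}\big(\mu_t(\mathbf v),\nu_t(\mathbf v)\big).
$$

This non-negative vector has at most $D$ entries. It depends only on the part $\mathbf v_t$ of $\mathbf v$ whose indicators lie below $t$. At an inner node,

$$
x_t(\mathbf v)=\beta_t\big(x_{t'}(\mathbf v),x_{t''}(\mathbf v)\big),\qquad \|\beta_t(x,y)\|\le\|x\|\,\|y\|, \tag{1}
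$$

where $\beta_t$ is bilinear, has coefficients in $\{0,1\}$, and does not depend on $\theta$. The inequality holds because each product $x_iy_j$ contributes to at most one entry. Hence $\|x_t(\mathbf v)\|\le1$ at every node.

## 3. M-Compatibility as a Local Property

Two examples show why bounded treewidth is not immediately useful.

**Example 1.** Let $V=U_1\oplus U_2$, with Boolean variables, and let $P(V=1)=0$. Then $\mathcal K$ has two elements: both exogenous variables are surely zero, or both are surely one. Thus $\mathcal K$ is neither connected nor a product of credal sets.

**Example 2.** Let $V_1=U_1$ and $V_i=U_{i-1}\oplus U_i$ for $i=2,\dots,r$, and let $P$ be uniform. The moral graph has treewidth two, but there is a single c-component. If $U_1,\dots,U_{r-1}$ are fair coins, every proper subset of $\mathbf V$ is uniform, whatever $\theta_{U_r}$ is. Yet $V_1\oplus\dots\oplus V_r=U_r$. A model can therefore match all the proper marginals of $P$ while giving probability zero to half of the joint states.

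Instead of marginals, we record at each node a small polytope containing all the vectors $x_t(\mathbf v)$. For a finite set $R$, let $\langle R\rangle$ be the convex hull of $R\cup\{0\}$. For $\kappa\ge1$ and $\tau\ge0$, call two non-negative vectors *$(\kappa,\tau)$-close* if

$$
\|(x-\kappa z)^+\|\le\tau\quad\text{and}\quad\|(z-\kappa x)^+\|\le\tau,
$$

where $(\cdot)^+$ is the positive part. This notion is familiar from differential privacy (Dwork et al., 2006). For $(\kappa,\tau)=(1,0)$ it is equality.

A *$(\kappa,\tau)$-certificate* for $\theta$ assigns to each node $t$ a list $R_t$ of at most $2^D$ non-negative vectors of norm at most one, such that:

- **(C1)** at a leaf, each $x_t(\mathbf v)$ is $(\kappa,\tau)$-close to a point of $\langle R_t\rangle$;
- **(C2)** at an inner node, $\beta_t(x,y)$ is $(\kappa,\tau)$-close to a point of $\langle R_t\rangle$, for all $x\in R_{t'}$ and $y\in R_{t''}$;
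- **(C3)** at the root, $R_t=\{(\tfrac12,\tfrac12)\}$.

For fixed $d$ and $w$, these are $O(n)$ conditions of constant size.

**Theorem 1.** *We have $\theta\in\mathcal K$ if and only if $\theta$ has a $(1,0)$-certificate. If $\theta$ has a $(\kappa,\tau)$-certificate, then, for every $\mathbf v$,*

$$
P_\theta(\mathbf v)\le\kappa^{2m}\big(P(\mathbf v)+2mD^m\tau\big),\qquad P(\mathbf v)\le\kappa^{2m}\big(P_\theta(\mathbf v)+2mD^m\tau\big).
$$

The absolute error $\tau$ must be exponentially small, but a relative error $\kappa-1$ of order $1/m$ is enough. A geometric grid with polynomially many points meets both requirements.

## 4. Computing Guaranteed Bounds

### 4.1. A Polynomial-Time Scheme

Let $1/\varepsilon$ be an integer greater than one. Call $\theta$ *$\varepsilon$-compatible* if

$$
(1-\varepsilon)P(\mathbf v)\le P_\theta(\mathbf v)\le(1+\varepsilon)P(\mathbf v)\qquad\text{for all }\mathbf v.
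$$

Such a model reproduces even exponentially unlikely observations. On any dataset of $N$ records that is possible under $P$, its log-likelihood is within $2\varepsilon N$ of that of $P$.

Set

$$
\eta:=\frac{\varepsilon}{100m},\quad \rho:=1+\eta,\quad \zeta:=\frac{\varepsilon\,2^{-\ell n}}{200\,mD^{m+1}},\quad \kappa:=\rho^3,\quad \tau:=4D\zeta. \tag{2}
$$

Let $\Gamma:=\{0,1,\rho^{-1},\dots,\rho^{-J}\}$, where $J$ is the least integer with $\rho^{-J}\le\zeta$. A *grid list* has at most $2^D$ vectors, each with entries in $\Gamma$ and norm at most one. Let $\Theta_U$ be the set of PMFs obtained by normalising the non-zero vectors of $\Gamma^{\Omega_U}$.

A *partial model* $\theta_t$ picks an element of $\Theta_U$ for each $U$ whose PMF lies below $t$. We attach two summaries to it. The first, $Z_t$, is the family of supports of the vectors $x_t(\mathbf v)$. The second, $[g_t]$, records which entries of $g_t$ vanish and the value of $\lfloor\log_\rho(\cdot)\rfloor$ on the others.

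**Algorithm 1.** Joint search over models and certificates.

1. Visit the nodes $t$ of $T$ from the leaves to the root, building a table $\mathcal T_t$ by steps 2–4.
2. At a leaf, the candidates are the pairs $(\theta_t,R_t)$ of a partial model and a grid list that satisfy (C1).
3. At an inner node, the candidates are the pairs $((\theta_{t'},\theta_{t''}),R_t)$ such that $(\theta_{t'},R_{t'})\in\mathcal T_{t'}$, $(\theta_{t''},R_{t''})\in\mathcal T_{t''}$, and (C2) holds. Here $R_t$ is a grid list or, at the root, the list in (C3).
4. Keep in $\mathcal T_t$ one candidate for each value of the key $(R_t,Z_t,[g_t])$.
5. Return the models in the root table for which $Z_t$ shows that $P(\mathbf v)=0$ implies $P_\theta(\mathbf v)=0$.

**Theorem 2.** *Fix $d,w,k$. On a $(d,w,k)$-instance, Algorithm 1 runs in time polynomial in $n$, $\ell$ and $1/\varepsilon$. It returns a set $\mathcal S$ of FSCMs such that:*

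1. *every $\theta'\in\mathcal S$ is $\varepsilon$-compatible;*
2. *for every $\theta\in\mathcal K$, some $\theta'\in\mathcal S$ satisfies $|q(\theta')-q(\theta)|\le\varepsilon$.*

An empty output proves that $P$ is not M-compatible. If $\mathcal K\ne\emptyset$, let $[a,b]$ be the range of $q$ over $\mathcal S$, and $[a_\varepsilon,b_\varepsilon]$ its range over all $\varepsilon$-compatible models. Then

$$
[a^*,b^*]\ \subseteq\ [a-\varepsilon,\,b+\varepsilon]\ \subseteq\ [a_\varepsilon-\varepsilon,\,b_\varepsilon+\varepsilon]. \tag{3}
$$

The sets of $\varepsilon$-compatible models are compact and decrease to $\mathcal K$. For each instance, the right-hand interval therefore tends to $[a^*,b^*]$ as $\varepsilon\to0$. Note also that the theorem covers the whole set $q(\mathcal K)$, which need not be an interval.

### 4.2. Starting from the Endogenous Network

The credal mappings of Zaffalon et al. (2023) take as input a PSCM and a quantified endogenous BN. If the two jointly have bounded treewidth, Theorem 2 applies directly. In Example 2, however, the endogenous BN is a complete graph. Such inputs can still be handled, without knowing any compatible FSCM in advance.

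**Theorem 3.** *Fix $d,w,k$. Let $M$ have cardinalities at most $d$ and a moral graph of treewidth at most $w$. Let $P$ be given by the endogenous BN, with strictly positive CPTs written out in full in $s$ bits. Let $q$ be unconditional and involve at most $k$ worlds. In time polynomial in $s$ and $1/\varepsilon$, one can compute a set $\mathcal S$ that has property 2 of Theorem 2 and satisfies $\|P_{\theta'}-P\|\le\varepsilon$ for all $\theta'\in\mathcal S$.*

### 4.3. The Limits of Efficient Computation

The tolerance and both boundedness assumptions are needed.

**Theorem 4.**

1. *For some constants $d$ and $w$, it is NP-hard to distinguish $[a^*,b^*]=[0,0]$ from $[a^*,b^*]=[0,1]$ on $(d,w,1)$-instances, even when $B$ is an FSCM based on $M$.*
2. *Computing a set with the two properties in Theorem 2, for polynomially bounded $1/\varepsilon$, is NP-hard if $w$ is a suitable constant and $d$ is unbounded. The same holds if $d=2$ and $w$ is unbounded.*

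By the first part, unless P = NP, no polynomial-time algorithm approximates $b^*$ itself within any error below $1/2$. Some relaxation, such as the one in (3), is unavoidable.

## 5. Beyond M-Compatibility

### 5.1. Bounds over Hellinger Neighbourhoods

When $P$ is an estimate, the true model need not belong to $\mathcal K$. We then have to cover all the models that are statistically close to $P$. We measure closeness by the Hellinger metric $h$, where

$$
h^2(P',P):=1-\sum_{\mathbf v}\sqrt{P'(\mathbf v)P(\mathbf v)}.
$$

**Theorem 5.** *Fix $d,w,k$. There are a constant $C$ and a deterministic algorithm that, on a $(d,w,k)$-instance with an unconditional query, runs in time $\ell^C\exp(C\log^C(n/\varepsilon))$ and returns a set $\mathcal S$ of FSCMs with the following property. For every $\theta$, compatible or not, some $\theta'\in\mathcal S$ satisfies*

$$
|q(\theta')-q(\theta)|\le\varepsilon,\qquad |h^2(P_{\theta'},P)-h^2(P_\theta,P)|\le\varepsilon.
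$$

*For each $\theta'\in\mathcal S$, the algorithm also returns a number $H(\theta')$ within $\varepsilon$ of $h^2(P_{\theta'},P)$.*

One run serves all neighbourhood radii. The proof does not use certificates. It shows that a partial model influences the Hellinger distance, up to a small error, only through polylogarithmically many statistics.

### 5.2. Deriving Confidence Bounds from a Single Fit

Let $M$ have bounded treewidth and cardinalities, and let $q$ be unconditional with a bounded number of worlds. Suppose that $N\ge2$ records are drawn independently from $P_{\theta^\circ}$, and write $l(\theta)$ for their log-likelihood. Fix $\alpha\in(0,1)$ and $\Delta\ge0$. With $p:=\sum_U|\Omega_U|$, put

$$
\delta:=\frac1N\Big\lceil 1+\frac\Delta2+p\ln(2pN^2+1)+\ln\frac1\alpha\Big\rceil .
$$

Given a rational fit $\hat\theta$, apply Theorem 5 with $P=P_{\hat\theta}$ and $\varepsilon=1/N$. Take the smallest interval containing $q(\theta')$ for all $\theta'\in\mathcal S$ with $H(\theta')\le\delta+2/N$. Widen it by $1/N$ on each side and call the result $I(\hat\theta)$.

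**Corollary 1.** *With probability at least $1-\alpha$, the following holds for every $\hat\theta$ with $l(\hat\theta)\ge l(\theta^\circ)-\Delta$. The interval $I(\hat\theta)$ contains the exact bounds for the population distribution $P_{\theta^\circ}$. Each of its endpoints is within $1/N$ of $q(\theta')$ for some $\theta'$ with $h(P_{\theta'},P_{\theta^\circ})\le3\sqrt\delta$.*

The hypothesis holds for any fit whose log-likelihood is within $\Delta$ of the maximum over $\theta$. The data need not be M-compatible. Up to logarithmic factors, the sample size needed to make $\delta$ small is linear in $p$, even when the endogenous BN has exponentially many parameters.

## 6. Conclusions

With bounded treewidth and cardinalities, overlapping confounders and large c-components do not prevent the efficient computation of guaranteed counterfactual bounds. The price is a small tolerance on compatibility, without which the problem is NP-hard. For unconditional queries, confidence bounds from finite samples reduce in quasi-polynomial time to finding one model of high likelihood.

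These results classify complexity, and we have not implemented the algorithms. The degree of the polynomial in Theorem 2 is doubly exponential in $w$. Reducing it is the main step towards practical use. We also do not know whether Theorem 5 can be achieved in polynomial time.

## Appendix A. Proofs

**Lemma 1.** *Let all vectors be non-negative with norm at most one.*

1. *If $x,y$ are $(\kappa,\tau)$-close and $y,z$ are $(\kappa',\tau')$-close, then $x,z$ are $(\kappa\kappa',\kappa'\tau+\kappa\tau')$-close.*
2. *If each pair $x_i,z_i$ is $(\kappa,\tau)$-close, $c_i\ge0$ and $\sum_ic_i\le1$, then $\sum_ic_ix_i$ and $\sum_ic_iz_i$ are $(\kappa,\tau)$-close.*
3. *Let $\beta$ be bilinear, with non-negative coefficients, and satisfy the inequality in (1). If $x,z$ are $(\kappa,\tau)$-close and $x',z'$ are $(\kappa',\tau')$-close, then $\beta(x,x')$ and $\beta(z,z')$ are $(\kappa\kappa',\tau+\tau')$-close.*

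*Proof.* We check one of the two inequalities in each claim, the other being symmetric. If $x\le\kappa y+e$ and $y\le\kappa'z+e'$, then $x\le\kappa\kappa'z+e+\kappa e'$, which gives the first claim. The second follows from the sublinearity of $\|(\cdot)^+\|$. For the third, write $x=x_0+e$ with $x_0=\min(x,\kappa z)$, and likewise $x'=x_0'+e'$. Then

$$
\beta(x,x')\le\kappa\kappa'\beta(z,z')+\beta(e,x')+\beta(x_0,e'),
$$

and the last two terms have total norm at most $\tau+\tau'$. ∎

It is convenient to work in a slightly more general setting. A *circuit* is a rooted binary tree with $m$ nodes, labelled as follows. Each leaf carries a finite set of non-negative vectors of norm at most one. Each inner node carries a bilinear map with non-negative coefficients that satisfies the inequality in (1). All dimensions are at most $D$, and the dimension at the root is two.

Choosing one vector at each leaf determines a value at every node. The circuit is *balanced* if the two entries at the root are equal for every choice. Certificates are defined by (C1)–(C3). The vectors $x_t(\mathbf v)$ form a circuit, which is balanced exactly when $\theta\in\mathcal K$.

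For $x\in[0,1]$, let $\check x$ be the largest element of $\Gamma$ not exceeding $x$. Then $\check x\le x\le\rho\check x+\zeta$. We round vectors entrywise.

**Lemma 2.**

1. *A balanced circuit has a $(1,0)$-certificate.*
2. *If a circuit has a $(\kappa,\tau)$-certificate, every root value $(y_1,y_2)$ satisfies $y_1\le\kappa^{2m}(y_2+2m\tau)$ and $y_2\le\kappa^{2m}(y_1+2m\tau)$.*
3. *Let $\rho\le1.2$. In a balanced circuit, replace each leaf vector by a $(\rho^2,D\zeta)$-close vector of norm at most one. The new circuit has a $(\rho^3,4D\zeta)$-certificate in which all lists other than the root's are grid lists.*

*Proof.* (1) Let $E_t$ be the linear span of all the values taken at $t$. Let $R_t$ be the set of vertices of the polytope

$$
\{x\in E_t: x\ge0,\ \|x\|=1\}.
$$

Two distinct vertices $x,y$ cannot have the same support, since $x\pm\sigma(x-y)$ would then lie in the polytope for small $\sigma>0$. Hence $|R_t|\le2^D$. Moreover, $\langle R_t\rangle$ consists of all the non-negative vectors of $E_t$ with norm at most one. This gives (C1).

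The choices below $t'$ and below $t''$ can be made independently, so bilinearity gives $\beta_t(E_{t'},E_{t''})\subseteq E_t$. As $\beta_t$ preserves non-negativity and the norm bound, (C2) follows. At the root, $E_t$ is contained in the diagonal, so we may use the list in (C3).

(2) Let $m_t$ count the nodes in the subtree of $t$. We claim that every value at $t$ is $(\kappa^{m_t},m_t\kappa^{m_t}\tau)$-close to a point of $\langle R_t\rangle$. At a leaf this follows from (C1).

At an inner node, let $z'\in\langle R_{t'}\rangle$ and $z''\in\langle R_{t''}\rangle$ be given by induction. By Lemma 1(3), the value at $t$ is $(\kappa^{m_t-1},(m_t-1)\kappa^{m_t-1}\tau)$-close to $\beta_t(z',z'')$. The latter is a combination of the vectors $\beta_t(x,y)$ in (C2), with non-negative weights summing to at most one. By Lemma 1(2), it is $(\kappa,\tau)$-close to a point of $\langle R_t\rangle$. Lemma 1(1) completes the induction.

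At the root the point has the form $(c,c)$. Thus $y_1\le\kappa^m(c+m\tau)$ and $c\le\kappa^m(y_2+m\tau)$, which gives the first inequality. The second is symmetric.

(3) Take the certificate from part 1 and round all lists except the root's. By Lemma 1(2), each point of $\langle R_t\rangle$ is $(\rho,D\zeta)$-close to a point of $\langle\check R_t\rangle$.

Each new leaf vector is $(\rho^2,2D\zeta)$-close to a point of $\langle R_t\rangle$. By Lemma 1(3), the same holds for each $\beta_t(\check x,\check y)$ with $x\in R_{t'}$ and $y\in R_{t''}$. Now apply Lemma 1(1), noting that $2\rho+\rho^2\le4$. ∎

**Proof of Theorem 1.** Apply parts 1 and 2 of Lemma 2. The root value is $D^{-L}(P_\theta(\mathbf v),P(\mathbf v))$, where $L\le m$ is the number of leaves. This gives the two inequalities. For $(\kappa,\tau)=(1,0)$ they imply $P_\theta=P$. ∎

**Lemma 3.** *Suppose that $\eta\le1$ and $d\zeta\le\eta/2$. Given $\theta$, let $\tilde\theta_U:=\check\theta_U/\|\check\theta_U\|\in\Theta_U$. Then*

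$$
\tilde\theta_U\le\rho^2\theta_U,\quad \theta_U\le\rho\,\tilde\theta_U+\zeta,\quad g(\tilde\theta)\le\rho^{2n}g(\theta),\quad g(\theta)\le\rho^ng(\tilde\theta)+nd\zeta.
$$

*Proof.* We have $1\ge\|\check\theta_U\|\ge(1-d\zeta)/\rho\ge\rho^{-2}$, which gives the first two inequalities. The number $g(\theta)$ is the sum of $\prod_U\theta_U(u)$ over a fixed set of joint states, so the third follows. The joint states with some coordinate rounded to zero have total probability at most $nd\zeta$ under $\theta$. On all other states, $\theta_U(u)\le\rho\,\tilde\theta_U(u)$ for every $U$. This gives the fourth. ∎

**Proof of Theorem 2.**

*Running time.* By (2), $J$ is polynomial in $n$, $\ell$ and $1/\varepsilon$. There are $O(J^{D2^D})$ grid lists, and $|\Theta_U|\le(J+2)^d$.

The family $Z_t$ has at most $2^{2^D}$ possible values. It is determined by $Z_{t'}$ and $Z_{t''}$, because (1) involves no cancellation and $\mathbf v_{t'}$ and $\mathbf v_{t''}$ vary independently. A non-zero entry of $g_t$ lies between $(\rho^{-J}/d)^n$ and $d^{kn}$, so $[g_t]$ has polynomially many values.

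All tables therefore have polynomial size. Each test of (C1) or (C2) consists of linear programs with a bounded number of variables and constraints. All numbers are rationals of polynomial bit length.

*Property 1.* Tracing the construction of $\theta'\in\mathcal S$ back through the tables gives a $(\kappa,\tau)$-certificate for it. By (2),

$$
\kappa^{2m}\le e^{0.06\varepsilon}\le1+\frac{\varepsilon}{15},\qquad 2mD^m\tau\,\kappa^{2m}\le\frac{\varepsilon}{20}\,2^{-\ell n}.
$$

If $P(\mathbf v)>0$, then $P(\mathbf v)\ge2^{-\ell n}$, and Theorem 1 gives

$$
|P_{\theta'}(\mathbf v)-P(\mathbf v)|\le\frac\varepsilon8\,P(\mathbf v). \tag{4}
$$

If $P(\mathbf v)=0$, then (4) holds by step 5.

*Property 2.* Let $\theta\in\mathcal K$, and take $\tilde\theta$ from Lemma 3, whose hypotheses follow from (2). By Lemma 2(3), $\tilde\theta$ has a $(\kappa,\tau)$-certificate $(\check R_t)$ made of lists that the algorithm considers.

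We claim that $\mathcal T_t$ has an entry with list $\check R_t$, with the same family $Z_t$ as $\tilde\theta$, and with $g_t$ within a factor $\rho^{m_t}$ of that of $\tilde\theta$, entrywise. At a leaf, the restriction of $\tilde\theta$ paired with $\check R_t$ is a candidate. At an inner node, combine the two entries given by induction. Since (C2) involves only the lists, this gives a candidate with list $\check R_t$. It has the required $Z_t$, and its $g_t$ is within a factor $\rho^{m_t-1}$. In both cases, the candidate kept in step 4 has the same key, which costs at most one more factor $\rho$. This proves the claim.

Let $\theta'$ be the resulting entry at the root. Since $\tilde\theta_U\le\rho^2\theta_U$, the model $\tilde\theta$ passes the test of step 5. So does $\theta'$, which has the same $Z_t$.

By Lemma 3 and $n\le m$,

$$
g(\theta')\le\rho^{3m}g(\theta),\qquad g(\theta)\le\rho^{3m}g(\theta')+nd\zeta.
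$$

Here $\rho^{3m}\le1+\varepsilon/30$, $nd\zeta\le\varepsilon P(\mathbf e)/200$ and $g(\theta)\le P(\mathbf e)$. Hence

$$
\Big|\frac{g(\theta')}{P(\mathbf e)}-q(\theta)\Big|\le\frac{\varepsilon}{30}+\frac{\varepsilon}{200}.
$$

By (4), we also have

$$
\Big|q(\theta')-\frac{g(\theta')}{P(\mathbf e)}\Big|=q(\theta')\,\Big|1-\frac{P_{\theta'}(\mathbf e)}{P(\mathbf e)}\Big|\le\frac\varepsilon8.
$$

The sum of the two errors is less than $\varepsilon$. ∎

**Proof of Theorem 3.** Let $Q_c^\theta(\mathbf w^c)$ be the probability under $\theta$ that the SEs of $\mathbf V^c$ return the values in $\mathbf w^c$ when their endogenous inputs are read from $\mathbf w^c$. Let $Q_c(\mathbf w^c)$ be the product of the given CPTs of $\mathbf V^c$. Then $P_\theta=\prod_cQ_c^\theta$ and $P=\prod_cQ_c$.

Tian (2002) shows that, when $P_\theta$ is positive, $Q_c^\theta$ is the product over $V\in\mathbf V^c$ of the conditional probabilities of $V$ given its predecessors. So $\theta\in\mathcal K$ if and only if $Q_c^\theta=Q_c$ for every $c$.

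The last CPT of component $c$ is indexed by all of $\mathbf W^c$. Hence $\sum_c|\Omega_{\mathbf W^c}|\le s$ and $|\mathbf W^c|\le\log_2s$.

*A tree for each component.* Build $T$ from $M$ alone. Obtain $T_c$ by keeping only the PMF and SE leaves of component $c$, and suppressing nodes with one child. For each $W\in\mathbf W^c$, attach an indicator leaf next to one SE leaf that mentions $W$.

Message passing on $T_c$ computes $Q_c^\theta$, with messages of dimension at most $D$. Each SE has at most $w$ inputs, so $T_c$ has $m_c=O(\log s)$ nodes.

*Compressing the table.* For a node $t$ of $T_c$, view $Q_c$ as a matrix. Its rows are indexed by the states $\mathbf y$ of the variables whose indicators lie below $t$, and its columns by the remaining variables. The same matrix for $Q_c^\theta$ has rank at most $D$. If some rank exceeds $D$, we may thus return $\mathcal S=\emptyset$.

Otherwise, find by enumeration a submatrix of order equal to the rank with largest absolute determinant, as in Goreinov and Tyrtyshnikov (2001). Let $I_t$ be its set of rows. By Cramer's rule,

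$$
Q_c(\mathbf y,\cdot)=\sum_{i\in I_t}\lambda_t(\mathbf y)_i\,Q_c(i,\cdot),
$$

with unique coefficients $\lambda_t(\mathbf y)_i\in[-1,1]$. At an inner node, expanding in one child and then in the other gives

$$
\lambda_t(\mathbf y',\mathbf y'')=\sum_{i\in I_{t'},\,j\in I_{t''}}\lambda_{t'}(\mathbf y')_i\,\lambda_{t''}(\mathbf y'')_j\,\lambda_t(i,j).
$$

At the root, $I_t=\{i\}$ and $Q_c=Q_c(i)\lambda_t$. So $Q_c$ is computed along $T_c$ by bilinear maps with coefficients in $[-1,1]$.

Split all coefficients and leaf entries into positive and negative parts, and collect terms by sign. This doubles the dimension and produces, without subtraction, two outputs with $Q_c^+-Q_c^-=Q_c$. Stack these messages with those for $Q_c^\theta$, and divide every leaf vector and every map by $3D$. Adding two of the outputs at the root, we get a circuit of dimension at most $3D$ with root value

$$
(3D)^{-m_c}\big(Q_c^\theta+Q_c^-,\ Q_c^+\big).
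$$

It is balanced exactly when $Q_c^\theta=Q_c$. By Lemma 2(2), a $(\kappa,\tau)$-certificate for it implies

$$
\max_{\mathbf w^c}|Q_c^\theta-Q_c|\le(3D)^{m_c}\big(\kappa^{2m_c}-1+2m_c\kappa^{2m_c}\tau\big). \tag{5}
$$

The factor $(3D)^{m_c}$ is polynomial in $s$. In place of (2), take $\eta=(\varepsilon/s)^{C'}$, $\zeta=\eta/(2d)$, $\kappa=\rho^3$ and $\tau=12D\zeta$. For a large enough constant $C'$, the right-hand side of (5) is at most $\varepsilon/s$.

*The search.* Call $c$ *open* at a node $t$ of $T$ if it has PMF or SE leaves both below $t$ and elsewhere. These leaves are connected through shared exogenous variables, so one such variable appears on both sides. At most $w+1$ components are therefore open at $t$.

Run Algorithm 1 on $T$, without the families $Z_t$ and without the test in step 5. In place of $R_t$, store for each open $c$ the list at the highest node of $T_c$ in the subtree of $t$. Check (C1)–(C3) for a node of $T_c$ when the corresponding node of $T$ is visited, and copy the list upwards otherwise. The boundedly many nodes attached to an SE leaf are handled at that leaf.

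The tables have polynomial size, and every output has a certificate for every component. The induction in the proof of Theorem 2 shows that, for $\theta\in\mathcal K$, some output has $g$ within a factor $\rho^m$ of $g(\tilde\theta)$. For large $C'$, Lemma 3 then gives property 2.

*Total variation.* Both $Q_c$ and, by the chain rule, $Q_c^\theta$ are products of conditional PMFs of the variables in $\mathbf V^c$ given earlier variables. Pass from $P$ to $P_{\theta'}$ by replacing one factor at a time. When factor $c$ is replaced, the product of the other factors sums to one over $\mathbf V\setminus\mathbf V^c$, for each fixed $\mathbf v^c$. Hence

$$
\|P_{\theta'}-P\|\le\sum_c|\Omega_{\mathbf V^c}|\,\frac\varepsilon s\le\varepsilon.\qquad∎
$$

**Proof of Theorem 4.** (1) We reduce from PARTITION: given positive rationals $c_1,\dots,c_r$ summing to one, decide whether some of them sum to $1/2$. Put $c_{r+1}:=1/2$.

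Take Boolean exogenous variables $S_0,\dots,S_{r+1}$. For $i=1,\dots,r+1$, take also Boolean exogenous variables $U_i,U_i'$ and an exogenous variable $A_i$ with states $0,1,2,3$. The endogenous variables are the following.

- $W\in\{0,1,2\}$ copies an exogenous variable of its own.
- $C_i=U_i\oplus U_i'$, and $Y=C_{r+1}\wedge\neg U_{r+1}$.
- $E=S_0$ and $E'=S_{r+1}$ if $W=2$. Both are zero otherwise.
- $G_i=A_i$ if $W=2$. If $W=i\bmod2$, then $G_i$ equals $S_{i-1}$, $1-S_i$, $U_i$ or $0$, according as $A_i$ is $0$, $1$, $2$ or $3$. Otherwise $G_i=0$.

After deleting $W$, the graph is a chain of blocks of bounded size, so its treewidth is bounded. Write $s_i$ and $y_i$ for the means of $S_i$ and $U_i$. Consider the conditions:

- $W$ is uniform, and $A_i$ has PMF $\tfrac13(1,1,c_i,1-c_i)$;
- $U_i=U_i'=y_i\in\{0,1\}$ almost surely;
- $s_0=0$, $s_{r+1}=1/2$, and $s_i=s_{i-1}+c_iy_i$ for all $i$.

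All models satisfying them have the same endogenous PMF $P$. Indeed, $C_i=Y=0$ almost surely. Given $W=2$, we observe independent variables with prescribed PMFs. Given $W=0$ or $W=1$, the active $G_i$ are Boolean and depend on disjoint sets of exogenous variables. Each has mean $(s_{i-1}+1-s_i+c_iy_i)/3=1/3$.

Conversely, $P_\theta=P$ forces all the conditions. For the second one, note that two independent variables that are almost surely equal are constant.

The choice $y_1=\dots=y_r=0$ and $y_{r+1}=1$ satisfies the conditions and provides $B$. The query $P_\theta(Y=1\mid\mathrm{do}(C_{r+1}=1))$ equals $1-y_{r+1}$. A compatible model with $y_{r+1}=0$ exists if and only if the PARTITION instance is solvable.

(2) We adapt the clause-selector reduction of Park and Darwiche (2004). Take a CNF formula with variables $1,\dots,j$ and $r$ clauses. By repeating clauses, assume that $r$ is a power of two.

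Let the Boolean $X$ and $W\in\{1,\dots,r\}$ copy exogenous variables of their own, and let $U_1,\dots,U_j$ be Boolean and exogenous. With $Y_0:=0$, set

$$
Y_i=X\wedge\big(Y_{i-1}\vee[\![\text{the value of }U_i\text{ satisfies clause }W]\!]\big).
$$

Let $P$ make $W$ uniform and all other endogenous variables zero. Let $q(\theta)=P_\theta(Y_j=1\mid\mathrm{do}(X=1))$ and $\varepsilon=1/(3r)$.

If the formula is satisfiable, then $b^*=1$, and some output has $q\ge1-\varepsilon$. Otherwise every $\varepsilon$-compatible model has $q\le1-(1-\varepsilon)/r<1-\varepsilon$. The treewidth is bounded. Replacing $W$ by $\log_2r$ Boolean variables gives the case $d=2$, with tables of polynomial size. ∎

The next lemma is a separable expansion on dyadic cells, in the style of fast multipole methods (Greengard and Rokhlin, 1987).

**Lemma 4.** *For each integer $K\ge2$ there are $F\le(K+1)^{2D}$ pairs of functions $\phi_j,\psi_j$, with $0\le\phi_j\le1$ and $|\psi_j|\le1$, such that*

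$$
\Big|\sqrt{x\cdot y}-\sum_{j\le F}\phi_j(x)\psi_j(y)\Big|\le2^{1-K/2}
$$

*for all PMFs $x,y$ on a given set of at most $D$ states. The $\phi_j$ can be evaluated in time polynomial in $K$ and in the length of $x$.*

*Proof.* Partition $[0,1]$ into $[0,2^{-K}]$ and the intervals $(2^{-i-1},2^{-i}]$ for $0\le i<K$. This divides the vectors $x$ into at most $(K+1)^D$ cells. Fix one.

Dropping the coordinates of $x$ that lie in $[0,2^{-K}]$ changes $\sqrt{x\cdot y}$ by at most $2^{-K/2}$. Write each other coordinate as $x_i=c_i(1-\xi_i)$, where $c_i$ is the upper end of its interval and $0\le\xi_i<1/2$. The remaining inner product is

$$
\omega\Big(1-\sum_i\pi_i\xi_i\Big),\qquad \omega:=\sum_ic_iy_i\le1,\quad \pi_i:=c_iy_i/\omega.
$$

If $\omega=0$, use zero coefficients. Otherwise $\pi$ is a PMF. The Taylor coefficients of $\sqrt{1-z}$ have absolute value at most one, so truncation at degree $K$ costs at most $2^{-K}$ for $z\in[0,1/2]$.

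Expand the truncated series into at most $(K+1)^D$ monomials in $\xi$. By the multinomial theorem, the coefficients have absolute value at most one. They depend only on the cell and on $y$. Take as the $\phi_j$ these monomials multiplied by the indicators of their cells, and as the $\psi_j$ the coefficients. ∎

**Proof of Theorem 5.** Use the grid defined by (2), with $\varepsilon^2/m$ in place of $\varepsilon$, so that $\eta=\varepsilon^2/(100m^2)$. Write $A(\theta):=1-h^2(P_\theta,P)$.

*Splitting at a node.* Fix $t$, and let $\bar{\mathbf v}$ be the part of $\mathbf v$ outside $\mathbf v_t$. Then

$$
P_\theta(\mathbf v)=\mu_t(\mathbf v_t)\cdot\bar\mu_t(\bar{\mathbf v}),\qquad P(\mathbf v)=\nu_t(\mathbf v_t)\cdot\bar\nu_t(\bar{\mathbf v}).
$$

The barred vectors are the products of the factors outside the subtree, summed over the variables that do not index the message. They do not depend on $\theta_t$.

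Any fixed entry of any of these four vectors has sum at most one over its argument. Indeed, that summation removes the indicators. What remains is a product of CPTs of a BN, which includes the CPT of every variable summed out. Bound the other CPTs by one, and sum in reverse topological order. By the Cauchy–Schwarz inequality,

$$
\sum_{\mathbf v_t}\sqrt{\|\mu_t\|\|\nu_t\|}\le D,\qquad \sum_{\bar{\mathbf v}}\sqrt{\|\bar\mu_t\|\|\bar\nu_t\|}\le D. \tag{6}
$$

*Computable summaries.* Given a partial model, repeat the message passing below $t$, rounding each non-zero entry down to an integer power of $\rho$ at every node. The results satisfy

$$
\rho^{-m}\mu_t\le\hat\mu_t\le\mu_t,\qquad \rho^{-m}\nu_t\le\hat\nu_t\le\nu_t.
$$

Non-zero entries of $\mu_t$ lie in $[(\rho^{-J}/d)^n,1]$, and those of $\nu_t$ lie in $[2^{-\ell n},1]$. So the pair $(\hat\mu_t,\hat\nu_t)$ takes polynomially many values as $\mathbf v_t$ varies. The number of states giving each value can be computed from the same counts at the children. (Feng et al., 2024, use a related compression to approximate total variation.)

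We can thus evaluate, to any inverse-polynomial accuracy and in polynomial time for $K=O(\log(n/\varepsilon))$, the numbers

$$
\Phi_{ij}(\theta_t):=\sum_{\mathbf v_t}\sqrt{\|\hat\mu_t\|\|\hat\nu_t\|}\ \phi_i\Big(\frac{\hat\mu_t}{\|\hat\mu_t\|}\Big)\,\phi_j\Big(\frac{\hat\nu_t}{\|\hat\nu_t\|}\Big)\in[0,D].
$$

Terms with a zero vector are omitted, and the two families of functions are padded with zeros to the common size $F=(K+1)^{2D}$. Define $\Psi_{ij}$ in the same way from $\bar\mu_t$, $\bar\nu_t$ and $\psi_i,\psi_j$. These numbers do not depend on $\theta_t$, and $|\Psi_{ij}|\le D$.

Using the rounded messages at $t$ changes $A(\theta)\le1$ by at most $1-\rho^{-m}\le m\eta$. Put $\delta_0:=2^{1-K/2}$. Lemma 4 approximates the product of the two normalised square roots within $3\delta_0$. With (6), this gives

$$
\Big|A(\theta)-\sum_{i,j}\Phi_{ij}(\theta_t)\Psi_{ij}\Big|\le m\eta+3D^2\delta_0. \tag{7}
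$$

*The algorithm.* Choose $K=O(\log(n/\varepsilon))$ with $\delta_0\le\varepsilon/(24mD^2)$, and set $\delta_1:=\varepsilon/(8mDF^2)$. The key of a partial model consists of $[g_t]$ and, for each $i,j$, a multiple of $\delta_1$ within $\delta_1$ of $\Phi_{ij}$.

Proceed from the leaves. The candidates at a leaf are all its partial models, and those at an inner node are all combinations of the partial models kept at its children. Keep one candidate for each key, and let $\mathcal S$ be the root table.

The numbers $\Phi_{ij}$ contribute $\exp(O(\log^{4D+1}(n/\varepsilon)))$ possible keys, and $[g_t]$ a polynomial factor. This proves the time bound. At the root, the counts give $A(\theta')$ within $2m\eta\le\varepsilon$, and hence give $H(\theta')$.

*Correctness.* Given $\theta$, take $\tilde\theta$ from Lemma 3. Then

$$
\|P_\theta-P_{\tilde\theta}\|\le\sum_U\|\theta_U-\tilde\theta_U\|\le2n(\rho^2-1)\le\varepsilon^2/20.
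$$

The middle sum also bounds $|q(\theta)-q(\tilde\theta)|$. By Cauchy–Schwarz, $|A(\theta)-A(\tilde\theta)|\le\|P_\theta-P_{\tilde\theta}\|^{1/2}\le\varepsilon/4$.

Now visit the nodes from the leaves upwards, starting with the model $\tilde\theta$. At each node, the restriction of the current model is a candidate. Replace it by the kept candidate with the same key. This changes $q$ by a factor of at most $\rho$. By (7), it changes $A$ by at most

$$
2m\eta+6D^2\delta_0+2DF^2\delta_1\le0.52\,\varepsilon/m.
$$

After $m$ replacements we reach an element of $\mathcal S$. The total changes in $q$ and in $A$ are both below $\varepsilon$. ∎

**Proof of Corollary 1.** We use a standard bracketing argument (see Wong and Shen, 1995). Put $G:=2pN^2$. For each $\theta$, round every parameter up to a multiple of $1/G$, and let $\bar P$ be the resulting unnormalised endogenous measure. Then $\bar P\ge P_\theta$, and the total mass of $\bar P$ is at most $e^{p/G}\le1+N^{-2}$. Therefore

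$$
\bar A:=\sum_{\mathbf v}\sqrt{\bar P(\mathbf v)P_{\theta^\circ}(\mathbf v)}\le1-h^2(P_\theta,P_{\theta^\circ})+\frac1N.
$$

There are at most $(G+1)^p$ such measures. For each, the product of $\sqrt{\bar P/P_{\theta^\circ}}$ over the records has expectation $\bar A^N$. By Markov's inequality and a union bound, with probability at least $1-\alpha$ every $\theta$ satisfies

$$
e^{(l(\theta)-l(\theta^\circ))/2}\le\frac{(G+1)^p}{\alpha}\,e^{1-Nh^2(P_\theta,P_{\theta^\circ})}.
$$

On this event, the hypothesis on $\hat\theta$ gives $h^2(P_{\hat\theta},P_{\theta^\circ})\le\delta$. Let $\theta$ be any model with $P_\theta=P_{\theta^\circ}$. Its representative $\theta'$ in Theorem 5 has $H(\theta')\le\delta+2/N$ and $|q(\theta')-q(\theta)|\le1/N$. Thus $q(\theta)\in I(\hat\theta)$.

Conversely, every $\theta'$ used to define $I(\hat\theta)$ has $h^2(P_{\theta'},P_{\hat\theta})\le\delta+3/N\le4\delta$. The triangle inequality gives $h(P_{\theta'},P_{\theta^\circ})\le3\sqrt\delta$. ∎

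## Appendix B. Questions and Answers

> **Q1.** Are the endpoints in (3) within $O(\varepsilon)$ of the exact bounds?

Not always. The interval never misses a value of the query on $\mathcal K$. If it is much wider than $[a^*,b^*]$, the algorithm exhibits the reason: a model whose joint probabilities all agree with $P$ within a factor $1\pm\varepsilon$, and whose query value lies far outside the exact bounds. The exact bounds are then themselves unstable at that precision.

> **Q2.** Why not simply penalise $\sum_{\mathbf v}(P_\theta(\mathbf v)-P(\mathbf v))^2$, which message passing can compute?

At polynomial precision this distance says too little. Suppose that $P$ has one atom of mass $2^{-n/4}$ and is otherwise uniform on $2^n$ states. Move all of the latter mass onto half of those states. The relative Euclidean error is $O(2^{-n/4})$, while the total variation distance is about $1/2$.

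> **Q3.** Must the structural equations be known?

Theorem 2 only needs the exogenous cardinalities. If an SE is unknown, let the partial models at its leaf range over all the admissible tables, of which there are boundedly many. The proof is unchanged.

Zhang et al. (2022) show that no counterfactual distribution is lost by giving each exogenous variable as many states as there are joint response functions in its c-component. Causal graphs without SEs are therefore covered when treewidth, endogenous cardinalities and c-component sizes are bounded. We make no claim about large c-components with unrestricted exogenous variables.
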